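# Guaranteed Spacecraft Docking with Bounded Thrust: An Explicit Docking Set and the Asymptotically Sharp Margin for Digital Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a spacecraft that must reach a target with contact velocity in a prescribed interval, despite bounded thrust and bounded matched and unmatched disturbances. Assuming that the spacecraft can both brake and accelerate against every disturbance, we use two barrier functions to guarantee docking, within an explicit time, from the whole safe set except a region adjacent to the target. No larger set can be guaranteed from the same acceleration bounds. For digital controllers with exact state samples and a symmetric acceleration range, we then determine the required feasibility margin to leading order as the sampling period $T$ tends to zero. It is

$$2D\min\left\{T,\ \frac{DT+\Lambda\sigma^2/\gamma}{A}\right\},$$

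where $A$ bounds the commanded acceleration, $D<A$ and $\sigma$ bound the acceleration and velocity disturbances, $\gamma$ is the nominal contact velocity, and $\Lambda\in(2.55,2.74)$ is a universal constant. The matching lower bound holds for every digital controller of the perturbed double integrator.

## I. Introduction

A docking mechanism fails to latch if contact is too slow and is damaged if contact is too fast. A docking controller must therefore produce contact in finite time, with a velocity inside a given interval, for every allowable disturbance. This paper asks from which states this can be done, and how narrow the interval can be.

Control barrier functions (CBFs) [2] enforce such tolerances under input constraints and disturbances [3]. They have been extended to sampled data [4], [5], sporadic measurements [6], finite-time reach requirements [7], [8], and capture of tumbling targets [9]. Soft landing and rendezvous have also been treated with invariant sets and predictive control [10], [11], and with computed reachable sets [12], [13]. To our knowledge, none of these works determines the narrowest contact velocity interval that a digital controller can guarantee.

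The closest work is that of Breeden and Panagou [1], whose formulation we adopt. Their main theorem assumes a positive *feasibility margin* and a continuous-time input that meets a CBF condition with equality. It guarantees landing from the safe set, and docking from a thin layer along its boundary. They leave digital controllers as future work. We improve this result in two ways.

1. Theorem 1 replaces the equality hypothesis, which cannot be met at all safe states, by the assumption that the chaser can accelerate as well as brake. It extends docking from the layer to an explicit set, respects the input constraints, and bounds the docking time. The set is maximal for the scalar system that attains the assumed bounds.
2. Theorem 2 gives matching upper and lower bounds, as $T\to0$, on the margin needed under a zero-order hold. The upper bound applies to nonlinear systems that can realize a symmetric range of accelerations, and the lower bound to the perturbed double integrator. Regulating the velocity at all times uses a margin of $2DT$. When $\sigma^2=o(T)$, timing the contact relative to the sample clock reduces this to $2D^2T/A$. The theorem covers the entire transition between these values.

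As in the main theorem of [1], only the approach coordinate is constrained. Section II states the problem and recalls [1]. Section III proves the results, Section IV gives two examples, and Section V concludes.

## II. Preliminaries

**Notations:** Let $[\lambda]_+=\max\{\lambda,0\}$. A dot denotes the total time derivative along a trajectory, and $\nabla$ the gradient in $x$.

**Problem Formulation:** Consider

$$\dot x=f(t,x)+g(t,x)(u+w_u)+w_x,\qquad t\ge0, \tag{1}$$

with $f,g$ locally Lipschitz and $u$ in a compact convex set $\mathcal U$. The disturbance $w=(w_u,w_x)$ is any continuous function of time with values in a compact convex set $\mathcal W$. We assume that solutions do not escape in finite time before contact.

A continuously differentiable function $h(t,x)$, with $\nabla h\,g=0$, is negative while the chaser and target are apart. *Contact* is the first time $t_f$ at which $h=0$. We assume that there are a continuously differentiable function $v(t,x)$ and a constant $\sigma\ge0$ such that

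$$|\dot h-v|\le\sigma\qquad\text{whenever } h\le0,\ w\in\mathcal W, \tag{2}$$

and we set $y=v+\sigma$. In [1], $\mathcal W$ is a product of balls. There one takes $y=\dot h_w=\max_w\dot h$ and $\sigma=l_hw_{x,\max}$, with $l_h$ a bound on $\|\nabla h\|$, here over all of $\{h\le0\}$.

A *controller* is any deterministic causal rule producing a measurable input in $\mathcal U$. It is *digital with period $T$* if its input is constant on each $[kT,(k+1)T)$ and is determined by the history up to $kT$.

**Definition 1.** Let $0<\gamma_1\le\gamma_2$. A controller *guarantees docking* from a state with $h<0$ if, for every disturbance, $t_f<\infty$ and $\dot h(t_f)\in[\gamma_1,\gamma_2]$. It *guarantees landing* if the same holds with $[0,\gamma_2]$.

Write

$$\gamma=\tfrac12(\gamma_1+\gamma_2),\qquad \beta=\gamma_1+2\sigma,\qquad c=\gamma_2-\gamma_1-2\sigma .$$

The number $c$ is the feasibility margin of [1]. By (2), a contact is a docking whenever

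$$|v(t_f)-\gamma|\le c/2,\qquad\text{equivalently}\qquad \beta\le y(t_f)\le\gamma_2. \tag{3}$$

**Background:** Suppose that some input achieves $\dot y\le-a_-(h)<0$ for every disturbance, and define

$$Z=[y]_+^2-2\int_h^0a_-(\lambda)\,d\lambda,\qquad \mathcal S=\{h<0,\ Z\le\gamma_2^2\}. \tag{4}$$

This is the energy construction of [3]. The CBF $H_1$ of [1] is an increasing function of $y|y|-2\int_h^0a_-$, and $\mathcal S$ is the part of its safe set where $h<0$.

Theorem 3 and Corollary 1 of [1] assume $c>0$ and $\max_w\dot H_1=\alpha_w(-H_1)W$ on the safe set. Here $W>0$ bounds the effect of the disturbance on $\dot H_1$, and $\alpha_w$ is a tuned class-$\mathcal K$ function. They conclude landing from $\mathcal S$ and docking from the layer $\beta^2\le Z\le\gamma_2^2$.

At a state with $y=0$ and $h<0$, the left side of this equality is zero for every input, while the right side is positive. The hypothesis therefore cannot be met there, even with unlimited thrust. Our proofs do not rely on the results of [1].

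## III. Methods

We first find a set from which docking can be guaranteed in continuous time. We then introduce the constant $\Lambda$ and use it to determine the margin for digital controllers. Both converse results use the fact that (3) is also necessary.

**Lemma 1.** Suppose that, wherever $h=0$, the rate $\dot h$ takes every value in $[v-\sigma,v+\sigma]$ as $w$ ranges over $\mathcal W$. If a controller guarantees docking, then (3) holds for every disturbance. In particular, $c\ge0$.

*Proof.* Suppose that (3) fails for some disturbance. At contact, $[v-\sigma,v+\sigma]$ then meets $[\gamma_1,\gamma_2]$ without being contained in it. Hence some $w_*\in\mathcal W$ gives a positive rate $\rho\notin[\gamma_1,\gamma_2]$ at that state.

Keep the disturbance until $t_f-\delta$, move it linearly to $w_*$ in time $\delta^2$, and then hold it. By causality, $-h(t_f-\delta)$ is unchanged, and it equals $(\dot h(t_f)+o(1))\delta$ as $\delta\to0$, with $\dot h(t_f)\ge\gamma_1$. Since $\dot x$ is locally bounded for all inputs, the ramp ends before contact, and afterwards $\dot h=\rho+o(1)$ over times of order $\delta$. Contact thus occurs at rate $\rho+o(1)$, a contradiction. ∎

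### 1) The Docking Set

**Assumption 1.** There are $\mu>0$, locally Lipschitz functions $a_\pm:(-\infty,0]\to[\mu,\infty)$, and locally Lipschitz feedbacks $u_\pm(t,x)\in\mathcal U$ such that $\pm\dot y\ge a_\pm(h)$ under $u_\pm$, whenever $h\le0$ and $w\in\mathcal W$.

We pair $Z$ with a second barrier function, and define

$$Q=[y]_+^2+2\int_h^0a_+(\lambda)\,d\lambda,\qquad \mathcal C=\mathcal S\cap\{Q\ge\beta^2\ \text{ or }\ Z<0\}.$$

Thus $Q\ge\beta^2$ means that there is room to speed up, and $Z<0$ means that there is room to stop. The excluded set $\mathcal S\setminus\mathcal C$ is analogous to the dilemma zone at a traffic signal [14].

Call a locally Lipschitz feedback with values in $\mathcal U$ an *approach law* if, for all $w\in\mathcal W$,

$$\dot y\ge a_+(h)\ \text{ where } y\le\beta,\qquad \dot y\le-a_-(h)\ \text{ where } Z\ge\gamma_2^2. \tag{5}$$

Approach laws exist when $c>0$. Since $y\le\beta$ implies $Z\le\beta^2$, one is $(1-\lambda)u_++\lambda u_-$, where $\lambda$ is $(Z-\beta^2)/(\gamma_2^2-\beta^2)$ clipped to $[0,1]$.

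**Theorem 1.** Suppose that Assumption 1 holds and $c>0$.

(a) Every approach law guarantees landing from every state of $\mathcal S$. From initial values $(h_0,y_0)$,

$$t_f\le\frac1{\gamma_1}\left(|h_0|+\frac{[\beta-y_0]_+^2}{2\mu}\right).$$

(b) From every state of $\mathcal C$, docking is guaranteed by applying $u_-$ until $Q\ge\beta^2$, which takes time at most $2\beta/\mu$, and any approach law afterwards.

(c) The system

$$\dot h=v+\xi,\qquad \dot v=u\,a_+(h)-(1-u)\,a_-(h),\qquad |\xi|\le\sigma,\quad u\in[0,1],$$

satisfies Assumption 1, and no controller guarantees its docking from a state outside $\mathcal C$.

*Proof.* We have $\dot Z=2[y]_+\dot y+2a_-\dot h$, $\dot Q=2[y]_+\dot y-2a_+\dot h$, and $\dot h\le[y]_+$. Therefore

$$\dot y\le-a_-(h)\implies\dot Z\le0,\qquad \dot y\ge a_+(h)\implies\dot Q\ge0. \tag{6}$$

(a) By (5) and (6), the inequality $Z\le\gamma_2^2$ is preserved, and $y(t)\ge\min\{\beta,y_0+\mu t\}$. Hence

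$$\dot h\ge y-2\sigma\ge\gamma_1-[\beta-y_0-\mu t]_+ .$$

Integration gives the bound on $t_f$. At first contact, $0\le\dot h\le y\le\gamma_2$.

(b) If $Q<\beta^2$ initially, then $Z<0$ and $y_0<\beta$. The input $u_-$ preserves $Z<0$, which excludes contact. It also gives $\dot h\le\beta-\mu t$. If it were applied until time $2\beta/\mu$, we would have $|h|\ge\beta^2/(2\mu)$ and so $Q\ge\beta^2$. The switch therefore occurs by that time, at a state of $\mathcal S$.

An approach law preserves $Q\ge\beta^2$, because $Q\le\beta^2$ implies $y\le\beta$ and hence $\dot Q\ge0$. Contact occurs by (a). There $Q=Z=[y]_+^2$, so (3) holds.

(c) Assumption 1 holds with $u_+=1$ and $u_-=0$. Take $\xi\equiv\sigma$, so that $\dot h=y$. An initial state outside $\mathcal C$ has $Z\ge0$, and either $Z>\gamma_2^2$ or $Q<\beta^2$. While $y>0$, every input gives $\dot Z\ge0$ and $\dot Q\le0$. Moreover, $Z\ge0$ and $h<0$ force $y>0$, so these inequalities persist until contact. Any contact thus has $y>\gamma_2$ or $y<\beta$, and Lemma 1 applies. ∎

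The set $\mathcal C$ contains the layer of [1], every state with $h<0$ and $y\le0$, and every state of $\mathcal S$ with $|h|\ge\beta^2/(4\mu)$. The last claim holds because $4\mu|h|\le Q-Z<\beta^2$ on $\mathcal S\setminus\mathcal C$.

### 2) The Timing Constant

A digital controller can benefit from choosing when contact occurs. It must then correct position errors through its velocity, and yet return to the nominal velocity at the end. We now quantify this conflict in scaled units.

Let $\mathcal E$ be the set of 1-Lipschitz functions $E:[0,\infty)\to[0,\infty)$ with $E(0)=0$. Define

$$I_E(s,z)=\int_0^s\min\{E(r),\,s-r+z\}\,dr,\qquad J_E(s,z)=2s-I_E(s,z)-I_E(s,-z),$$

$$j_E(s)=J_E(s,E(s)),\qquad \Lambda=\inf_{E\in\mathcal E}\ \sup_{s\ge0}\ j_E(s). \tag{7}$$

Here $s$ is the time to go, $z$ is the velocity offset, and $E$ is an envelope for $|z|$. With unit acceleration, the displacements available inside the envelope range from $-I_E(s,-z)$ to $I_E(s,z)$. A unit velocity disturbance spreads the final position by $2s$, so $J_E$ is the spread that cannot be corrected.

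The function $J_E(s,z)$ is jointly convex in $(E,z)$, even in $z$, and nonincreasing in $E$. In particular,

$$J_E(s,0)\le J_E(s,z)\le j_E(s)\qquad\text{for }|z|\le E(s). \tag{8}$$

**Lemma 2.** The following statements hold.

(a) $2.55<\Lambda<2.74$.

(b) If $L>\Lambda$, some $E\in\mathcal E$ has $j_E\le L$ everywhere and $j_E(s)\to-\infty$ as $s\to\infty$.

(c) If $L<\Lambda$, there is $S>0$ such that no $E\in\mathcal E$ has $j_E\le L$ on $[0,S]$.

(d) If some $E\in\mathcal E$ has $j_E\le L$ on $[0,s_*]$ and $J_E(s_*,0)<0$, then $\Lambda\le L$.

*Proof.* (a) Suppose that $E$ is piecewise smooth with slopes greater than $-1$. Let $q\in[0,s]$ solve $q+E(q)=s-E(s)$. Then

$$j_E(s)=2s-\int_0^sE-\int_0^qE-\int_q^s\big(s-r-E(s)\big)\,dr,$$

and differentiation gives

$$j_E'(s)=2-\big(E(s)+E(q)\big)\big(1-E'(s)\big). \tag{9}$$

Let $\ell\in(1,2)$ satisfy $q_\ell:=-\ln(\ell-1)\le\ell$. Set $E_\ell(s)=s$ on $[0,\ell]$. Continue its graph along the arc

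$$(s,E_\ell)=(b+q,\ b-q),\qquad b=1+(\ell-1)\exp(q),\qquad 0\le q\le q_\ell,$$

and then at the constant value $2-q_\ell$. On the arc, $E_\ell'=1-2/b\in(-1,0]$, and the parameter $q$ is the one in (9). Hence $j_{E_\ell}=2s$ on $[0,\ell]$ and $j_{E_\ell}=2\ell$ on the arc. Beyond the arc, $j_{E_\ell}'=q_\ell-E_\ell(q)$ with $q\ge q_\ell$.

For $\ell=1+\exp(-1)$, we have $q_\ell=1$ and $E_\ell\ge1$ on $[1,\infty)$. Thus $\Lambda\le2\ell<2.74$.

Now choose $\ell$ with $q_\ell=\ell$. Then $(\ell-1)\exp(\ell)=1$, so $\ell>1.275$. Since $E_\ell\le\ell$, we have $j_{E_\ell}\ge2\ell$ on $[\ell,\infty)$. Suppose that $\sup j_E<2\ell$ for some $E\in\mathcal E$. We have $E\le E_\ell$ on $[0,\ell]$. At a first $s\ge\ell$ with $E(s)=E_\ell(s)$, monotonicity would give $j_E(s)\ge j_{E_\ell}(s)\ge2\ell$. No such $s$ exists, so eventually $E<2-\ell<1$. Then $j_E(s)\ge2s-2\int_0^sE\to\infty$, a contradiction. Thus $\Lambda\ge2\ell>2.55$.

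(b) Choose $E$ with $\sup j_E<L$. The function $F(s)=\min\{s,2\}$ has $j_F(s)=12-2s$ for $s\ge6$. By convexity, $(1-\lambda)E+\lambda F$ has both properties for small $\lambda>0$.

(c) Otherwise, the Arzelà–Ascoli theorem gives a locally uniform limit $E\in\mathcal E$ with $j_E\le L$ everywhere.

(d) Necessarily $s_*>0$. Let $F(r)=\min\{E(r),s_*-r\}$ on $[0,s_*]$, and extend it periodically to an element of $\mathcal E$. For $r\le s\le s_*$ we have $s-r\pm F(s)\le s_*-r$. Therefore $j_F(s)=J_E(s,F(s))\le L$ by (8).

For $r\le ks_*$, we have $F(r)\le ks_*-r\le ks_*+s-r\pm F(s)$. Splitting the integrals at $ks_*$ gives

$$j_F(ks_*+s)=k\,J_E(s_*,0)+j_F(s)\le L .$$

Hence $\Lambda\le L$. ∎

### 3) Digital Docking

**Assumption 2.** There are constants $A>D>0$ with the following property. At each sample before contact, the state is known and each command $\nu\in[-A,A]$ can be converted into an input in $\mathcal U$. Holding this input gives $|\dot v-\nu|\le D$, for every disturbance, until the next sample or contact.

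For a nonlinear system, $D$ includes the error caused by holding the input. The basic example is the perturbed double integrator

$$\dot h=v+\xi,\qquad \dot v=u+d,\qquad |\xi|\le\sigma,\quad |d|\le D,\quad |u|\le A. \tag{10}$$

Put $a=A-D$ and $\bar y=\gamma+\sigma$, and form $Z,Q$ with $a_\pm=a$. Both $\beta$ and $\gamma_2$ equal $\bar y$ when $c=0$, so the docking set with a clearance $\eta>0$ is

$$\mathcal C_\eta=\{h<0,\ Z\le\bar y^2-\eta\}\cap\{Q\ge\bar y^2+\eta\ \text{ or }\ Z<0\}.$$

Finally, define

$$c_T=2D\min\left\{T,\ \frac{DT+\Lambda\sigma^2/\gamma}{A}\right\}. \tag{11}$$

**Theorem 2.** Fix $A>D>0$, $\gamma>\bar\sigma\ge0$, $\eta>0$ and $\epsilon\in(0,1)$. There is $T_0>0$, depending only on these constants, such that the following holds for all $T\le T_0$, all $\sigma\in[0,\bar\sigma]$, and all docking intervals with center $\gamma$.

(a) If $c\ge(1+\epsilon)c_T$, then every system (1) satisfying (2) and Assumption 2 has a digital controller that guarantees docking from every state of $\mathcal C_\eta$.

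(b) If $c\le(1-\epsilon)c_T$, then no digital controller guarantees docking of (10) from any state with $h\le-\eta$.

Write the contact time as $t_f=(N+\tau)T$, with integer *index* $N$ and *phase* $\tau\in(0,1]$. At a small phase, the error from the previous period cannot be removed in time. At a large phase, new error accumulates. The resulting velocity error is $T\psi(\tau)$, where $\psi(\tau)=\max\{D-a\tau,\ D\tau\}$. The inequality $\psi(\tau)\le\kappa$ is equivalent to $\tau_1\le\tau\le\tau_2$, where

$$\tau_1=\frac{D-\kappa}{a},\qquad \tau_2=\frac\kappa D,\qquad \tau_2-\tau_1=\frac{\kappa A-D^2}{aD}. \tag{12}$$

Part (a) steers the phase into this interval along a tube that is a stable bridge in the sense of Krasovskii and Subbotin [15]. Part (b) starts from the familiar comparison of two mirrored disturbances, used for sampled tracking errors in [16], for example. It must then account for a controller that can change the contact index in flight.

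*Proof of (a).* All estimates are as $T\to0$, uniformly in $\sigma$, the system, the initial state and the disturbance. Let $e=v-\gamma$.

*Step 1: Reaching the nominal velocity.* Command $\nu=-A$ until a sample at which $Q\ge\bar y^2+\eta$. As in Theorem 1(b), this takes finite time, avoids contact, and preserves $Z\le\bar y^2-\eta$.

Next apply the *cruise law*, which is $\nu=-e/T$ clipped to $[-A,A]$. While the sampled error exceeds $AT$ in magnitude, the command stays saturated with one sign, and $e$ changes by at least $aT$ per period. During acceleration, $Q$ does not decrease and $y\le\bar y+DT$. During braking, $Z$ does not increase and $y\ge\bar y-DT$. In both cases $2a|h|\ge\eta-O(T)$, and the same holds if no saturation occurs.

One period after saturation ends, we have $|e|\le DT$ and $|h|\ge\eta/(4a)$. From then on, the cruise law gives

$$|e(kT+t)|\le|e(kT)|(1-t/T)+Dt\le DT,\qquad 0\le t\le T. \tag{13}$$

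If $c\ge2DT$, then $\dot h\in[\gamma_1,\gamma_2]$ until contact, and we are done.

*Step 2: Parameters.* Suppose that $c<2DT$. Then $c_T<2DT$, so

$$\theta_0:=\frac{\sigma^2}{a\gamma T}<\frac1\Lambda,\qquad c_T=\frac{2DT(D+a\Lambda\theta_0)}{A}.$$

Put $\theta=\theta_0+\delta$, $L=\Lambda+\delta$ and $\kappa=D(D+aL\theta)/A$. Fix $\delta>0$, depending only on $A,D,\epsilon$, so that $2\kappa T\le(1+\epsilon/2)c_T$. Then $\kappa/D\le(1+\epsilon/2)/(1+\epsilon)$. By (12), the interval $[\tau_1,\tau_2]$ has length $L\theta$ and lies in a fixed compact subset of $(0,1)$. Let $\bar\tau$ be its midpoint.

Set $\hat\sigma=\sqrt{\theta a\gamma T}$ and $t_*=\hat\sigma/a$. Both are of order $\sqrt T$, and $\hat\sigma t_*=\theta\gamma T$. Since $\hat\sigma^2-\sigma^2=\delta a\gamma T$, we have $\hat\sigma\ge\sigma+AT$ for small $T$.

Take $E$ from Lemma 2(b), and take $S>1$ with $j_E\le-2/\delta$ on $[S-1,\infty)$. Cruise until the first sample with $|h|\le\gamma St_*$. For an integer $N$, define

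$$s=\frac{NT-t}{t_*},\qquad p=\frac1\theta\left(\frac{h}{\gamma T}+N-\frac tT+\bar\tau\right).$$

Choose $N$ so that $|p|\le1/\theta\le1/\delta$ at this sample. There $s=S+o(1)$.

*Step 3: Steering the phase.* We construct a reference $z$ that starts at zero, is 1-Lipschitz in $s$, and satisfies $|z|\le E(s)$. Its course over each period is fixed at the start of that period. With subscripts denoting sample values, command

$$\nu_k=(\gamma+\hat\sigma z_{k+1}-v_k)/T .$$

If contact occurs before $NT$, continue $(h,v)$ formally by $\dot h=v$, $\dot v=\nu$. We exclude this case below.

Since $\hat\sigma|z_{k+1}-z_k|\le aT$, induction gives $|e_k-\hat\sigma z_k|\le DT$ and $|\nu_k|\le a+D=A$. Between samples, the calculation in (13) and linear interpolation of $z$ give $|e-\hat\sigma z|\le DT+aT/2\le AT$. Consequently,

$$|t_*\dot p-z|\le1. \tag{14}$$

Define two barrier functions $B_\pm=\pm p+s-I_E(s,\mp z)$. By (8), they satisfy $B_++B_-\le L$. Initially $B_\pm=\pm p+J_E(s,0)/2\le0$.

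At sample $k$, select the sign for which $B_\pm$ is larger, and over the next period follow

$$z(s)=\mp\min\{E(s),\ s_k-s\mp z_k\}.$$

This path starts at $z_k$, is 1-Lipschitz, and stays in $[-E,E]$. Because $E$ is 1-Lipschitz, along the path we have $I_E(s,\mp z(s))=\mp\int_0^sz(r)\,dr$. By (14), the selected barrier satisfies

$$t_*\dot B_\pm=\pm(t_*\dot p-z)-1\le0 .$$

The other barrier is at most $L/2$ at the sample. It changes by $O(T/t_*)=o(1)$ during the period, since $I_E$ is Lipschitz on bounded sets. By induction, $\max B_\pm\le L/2+o(1)$ at every sample.

At time $NT$ we have $s=z=0$ and $B_\pm=\pm p$. Thus

$$|e_N|\le DT,\qquad \hat\tau:=-\frac{h(NT)}{\gamma T}\in[\tau_1-o(1),\ \tau_2+o(1)].$$

In particular $h(NT)<0$. Since $\dot h=\gamma+o(1)>0$ throughout this step, no earlier contact occurred.

*Step 4: The last command.* At time $NT$, command

$$\nu=-\frac{e_N}{T\max\{\hat\tau,\ D/A\}}\in[-A,A]. \tag{15}$$

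As $\dot h=\gamma+o(1)$, contact occurs within this period, at phase $\hat\tau+o(1)$. At contact,

$$\frac{|e|}{T}\le[D-A\hat\tau]_++D\hat\tau+o(1)=\psi(\hat\tau)+o(1)\le\kappa+o(1).$$

Finally, $c/2-\kappa T\ge\epsilon c_T/4\ge\epsilon D^2T/(2A)$. Hence (3) holds for small $T$. ∎

*Proof of (b).* Suppose that there is a sequence of counterexamples with $T\to0$. We pass to subsequences as needed. By Lemma 1, every disturbance leads to contact with

$$|v(t_f)-\gamma|\le(1-\epsilon)c_T/2. \tag{16}$$

We use only this property, which is preserved when the disturbance set is reduced. Replace $\sigma$ by $\min\{\sigma,\sqrt{a\gamma T/\Lambda}\}$, which leaves $c_T$ unchanged. We may then assume that $\sigma^2/(a\gamma T)\to\theta\in[0,1/\Lambda]$. The right side of (16) is $(\kappa+o(1))T$, where

$$\kappa=(1-\epsilon)D(D+a\Lambda\theta)/A .$$

Since $|\dot v|\le A+D$ and $h(0)\le-\eta$, (16) also bounds all contact times away from zero.

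*Step 1: The phase is confined.* Take any disturbance, with contact at $t_f=(N+\tau)T$. For $k=N$ or $k=N-1$, form two new disturbances by ramping $d$ to $\pm D$ during $[kT,kT+T^2]$ and then holding it. Continue the trajectories past contact with the input held.

All these trajectories have $\dot h=\gamma+o(1)$ on $[kT,(N+2)T]$, so they make contact at $t_f+o(T)$. By (16), the two new velocities at time $t_f$ differ by at most $2(\kappa+o(1))T$.

For $k=N$, the two inputs agree, and the difference is $2D\tau T+O(T^2)$. For $k=N-1$, the inputs agree for one period and then differ by at most $2A$. The difference is then at least $2(D-a\tau)T-O(T^2)$. Thus $\psi(\tau)\le\kappa+o(1)$, and uniformly over all disturbances,

$$\tau_1-o(1)\le\tau\le\tau_2+o(1). \tag{17}$$

With (12), this gives $0\le\tau_2-\tau_1<\Lambda\theta$. Therefore $\theta>0$, and

$$L:=(\tau_2-\tau_1)/\theta<\Lambda\le1/\theta .$$

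Fix $S$ from Lemma 2(c), and set $t_*=\sigma/a$, which is of order $\sqrt T$.

*Step 2: A tree of disturbances.* Let $\chi(t)\in[0,1]$ be continuous, zero at the samples, and equal to one outside their $T^2$-neighborhoods. In period $k$, choose a sign and apply

$$\xi=\pm\sigma\chi,\qquad d=-(D/A)u_k\chi .$$

Each sign sequence defines a continuous disturbance by induction on $k$. Call the resulting trajectory a *run*, and continue it with zero input from the first sample at or after contact. We have $|\dot v|\le a$ where $\chi=1$, and $|\dot v|\le A$ everywhere.

A *node* is a sequence of $k$ signs. It determines the run up to time $kT$. Call a node *settled* if all runs through it have the same contact index. Descendants of settled nodes are settled, and every run reaches a settled node. It follows that, at or below any unsettled node, there is an unsettled node whose two children are settled. Otherwise some run would pass through unsettled nodes forever.

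Fix one run, with contact time $t_f$, and let $n_0$ be its node at the last sample before $t_f-St_*$. All runs through $n_0$ have $\dot h=\gamma+O(\sqrt T)$ from that sample until $t_f+t_*$. They therefore make contact at $t_f+O(T)$. Along a subsequence, one of two cases occurs.

- *Case 1:* $n_0$ is settled. Set $n=n_0$.
- *Case 2:* $n_0$ is unsettled. Let $n$ be an unsettled node at or below $n_0$ with settled children.

In both cases all strict descendants of $n$ are settled. We may assume that $n$ occurs at time $t_f-(s_*+o(1))t_*$ with $s_*\in[0,S]$. In Case 1, $s_*=S$.

For each run through $n$, put

$$z(r)=\frac{v(t_f-rt_*)-\gamma}{\sigma},\qquad 0\le r\le S .$$

These functions are $A/a$-Lipschitz. Uniformly, they satisfy $z(0)=o(1)$ and $|z(r)-z(r')|\le|r-r'|+o(1)$. Hence the maximum of $|z|$ over these runs converges uniformly, along a subsequence, to the restriction of some $E\in\mathcal E$.

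*Step 3: The spread of contact times.* Consider a node at or below $n$, at time $t_f-(s+o(1))t_*$, with scaled velocity offset $z_0+o(1)$. Take two runs through it whose subsequent signs, except possibly the first, are all $+$ and all $-$, respectively. Denote their contact times by $t^\pm$. For $r\le s$,

$$z^+(r)\ge-\min\{E(r),s-r-z_0\}-o(1),\qquad z^-(r)\le\min\{E(r),s-r+z_0\}+o(1).$$

Integrating $\dot h$ from the common node gives

$$h^+(t_f)-h^-(t_f)\ge\sigma t_*\big(J_E(s,z_0)-o(1)\big).$$

Also, $h^\pm(t_f)=\gamma(t_f-t^\pm)+o(T)$ and $\sigma t_*=(\theta+o(1))\gamma T$. Hence

$$\theta J_E(s,z_0)\le(t^--t^+)/T+o(1). \tag{18}$$

For $0<s<s_*$, choose a run that maximizes $|z(s)|$, and take its node nearest to time $t_f-st_*$. This node is settled, and $|z_0|=E(s)$. The two runs in (18) share a contact index, so (17) gives $t^--t^+\le(L\theta+o(1))T$. Thus $j_E(s)\le L$. By continuity and $j_E(0)=0$, this holds on all of $[0,s_*]$. In Case 1, this contradicts the choice of $S$.

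In Case 2, the children of $n$ have different contact indices. Apply (18) at $n$, taking the $+$ run through the child with the later index and the $-$ run through the other child. By (17), $t^--t^+\le(L\theta-1+o(1))T$. With (8), this gives

$$J_E(s_*,0)\le L-1/\theta<0 .$$

Lemma 2(d) now yields $\Lambda\le L$, a contradiction. ∎

**Remark 1.** The two branches of (11) meet at $T=\Lambda\sigma^2/(a\gamma)$. For shorter periods, the unmatched disturbance can defeat any attempt to time the contact, and the cruise law is optimal to leading order. This is the eventual regime for fixed $\sigma>0$. For $\sigma^2=o(T)$, including $\sigma=0$, timing reduces the margin by the factor $D/A$.

## IV. Examples

The following values are calculated directly. No simulation is used.

First consider the low Earth orbit problem of [1]. There $h=x_2$, $\sigma=0.001$ m/s, and $[\gamma_1,\gamma_2]=[0.07,0.12]$ m/s. The thrust bound is $0.082$ m/s² per axis, and the matched disturbance is at most $0.002$ m/s². Provided that the lateral controller keeps $|\dot x_1|\le10$ m/s, as required in [1], the Coriolis term is at most $0.0226$ m/s². The bounds of Assumption 1 then hold along the trajectory with $a_\pm=0.057$ m/s².

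At a range of 100 m, the docking layer of [1] is approximately $3.3772\le y\le3.3785$ m/s. Theorem 1 guarantees docking there for every $y\le3.3785$ m/s. It covers every state of $\mathcal S$ farther than 2.3 cm from the docking plane.

Next we show that timing also helps at a practical sampling period. Consider (10), in SI units, with $A=0.082$, $D=0.002$, $\sigma=0.001$, $\gamma=0.095$ and $T=1$. Let $\tilde h=h+0.0075+\gamma(N-t)$ and $e=v-\gamma$, where $N\ge2$, and start from $\tilde h=e=0$.

Through sample $N-2$, apply $u=-\tilde h-3e/2$. One period of disturbance changes each of $\tilde h$ and $e$ by at most $0.002$. The sampled values therefore satisfy $|\tilde h+e/2|\le0.003$ and $|e|\le0.005$, and $|u|\le0.008$. At sample $N-1$, apply $u=-e$. This gives $|e_N|\le0.002$ and $-h(N)\in[0.0025,0.0125]$, so $D/A<\hat\tau<0.1316$.

Now apply (15). Until contact, $|\dot h-\gamma|\le0.003$, so the contact phase is within 3.3% of $\hat\tau$. Hence

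$$|e(t_f)|\le0.002\,(0.033+0.136)<0.00035 .$$

A margin of 0.7 mm/s thus suffices, compared with $2DT=4$ mm/s for the cruise law. Formula (11) gives about 0.1 mm/s here, but it is a leading-order value and is not a guarantee at this period.

## V. Conclusion

For a chaser that can both brake and accelerate, two barrier functions guarantee docking from an explicit set, and the assumed acceleration bounds permit no larger set in general. With exact samples and a symmetric acceleration range, the margin (11) is sufficient to leading order in the sampling period, and it is necessary to that order for the perturbed double integrator. Open problems include the exact margin at long sampling periods, a closed form for $\Lambda$, and the effects of measurement error and coupled lateral constraints.
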